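\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\I}{\mathbf{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\Const}{\mathit{Const}\,}
\begin{document}
\title{\bf The exceptional set of conditional density estimators with right-censored and dependent data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
\textbf{Abstract}\quad We consider the local constant and local linear estimators of a conditional density from right-censored observations with mixing coefficients $\alpha(n)=O(n^{-\lambda})$. For $\lambda>3$ and suitable bandwidths, they are known to be asymptotically normal at every point. We ask how large the set of points at which normality fails can be when the mixing is slower. For bandwidths of the optimal order $n^{-1/6}$ and $1\le\lambda<2$, its largest possible Hausdorff dimension is $4-2\lambda$. More generally, for every $\lambda>0$ and all polynomial bandwidths that do not oversmooth, we find the largest possible dimension of this set, and of the set on which the error is not $o_p(n^{-r})$, except at the one value of $r$ where the set disappears. A single sequence, with any prescribed marginal law, attains all these dimensions at once. The main tool is a version of the Volkonskii--Rozanov inequality that treats all kernel windows together and does not need summable mixing coefficients.

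\smallskip\noindent
\textbf{Keywords}\quad conditional density function; right-censored data; $\alpha$-mixing; asymptotic normality; exceptional set; Hausdorff dimension

\smallskip\noindent
\textbf{Mathematics Subject Classification}\quad 62G07; 62N02; 60F05; 28A78.

\section{Introduction}
A conditional density $f(y|x)$ describes the whole effect of a covariate on a survival time, and its estimate is usually read as a surface or as a family of curves. For right-censored data, local linear estimators were studied by Spierdijk (2008) under $\rho$-mixing and by Kim et al.\ (2010) under independence. Liang and Peng (2010) treated a kernel estimator under $\alpha$-mixing. Xiong and Ou (2019) proved that the double-smoothing local constant and local linear estimators, with Kaplan--Meier weights, are asymptotically normal at each point $(x,y)$, and derived confidence intervals. They assume $\alpha(n)=O(n^{-\lambda})$ with $\lambda>3$, together with a condition that becomes more demanding as the bandwidths decrease.

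More is known for kernel density estimators with complete data. Bosq et al.\ (1999) and El Machkouri (2011) obtained pointwise normality under conditions that amount to $\lambda>2$ for polynomial rates, the latter with minimal assumptions on the bandwidth. The integrated variance has the same order as under independence once the mixing coefficients are summable (Rio (2017), Chapter 1). Johannes and Subba Rao (2007) bounded the mean squared error in terms of the mixing rate. These results concern one fixed point or an average over all points.

One motivation given by Xiong and Ou (2019) is that patients of the same hospital resemble each other. A large and atypical hospital distorts the estimate only where its own patients are concentrated, and a mixing condition limits the total share of such hospitals. Dependence therefore has a limited budget, to be spread over the plane. This suggests a question that we have not found in the literature: \emph{for a given mixing rate, how large can the set of points be at which the confidence intervals fail?}

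This paper answers the question in terms of Hausdorff dimension, and makes three contributions. Firstly, Theorem 3.1 bounds the dimension of this exceptional set, of the smaller sets on which the error is not $o_p(n^{-r})$, and of the corresponding sets of covariate values. It holds for every $\lambda>0$, and the bounds depend on the two bandwidths separately. Secondly, Theorem 3.2 gives one sequence that attains the bounds for all $r$ above a critical value, below which the sets are empty. On a set of the maximal dimension, the coverage of the confidence intervals tends to zero. Thirdly, Theorem 3.3 shows that for bandwidths of equal order the shape of the set plays no role: every set of less than the maximal dimension can be made exceptional.

Exceptional sets of local empirical processes were studied by Deheuvels and Mason (1995). Their sets are random, arise under independence, and consist of points with unusually large almost sure fluctuations. Ours are deterministic and are empty for independent data. The idea of summing covariances over space comes from Rio's bound on the integrated variance. Since that bound needs $\lambda>1$, we apply the idea to characteristic functions of long blocks, through the Hilbert space covariance inequality of Dehling and Philipp (1982). The use of rare long regimes to defeat a central limit theorem goes back to Davydov (1973) and Doukhan et al.\ (1994).

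Section 2 introduces the model and the estimators, and Section 3 states the results. Section 4 works out an example. The theorems are proved in Section 5 from five lemmas, which are established in Section 6.

\section{The model and the estimators}
\subsection{Dependence structure}
Let $\{(X_i,Y_i,C_i)\}$ be a strictly stationary sequence with the marginal law of $(X,Y,C)$. The survival time $Y\ge0$ and the censoring time $C\ge0$ have continuous distribution functions $F$ and $G$, and $C$ is independent of $(X,Y)$. The pair $(X,Y)\in\mathbb R^2$ has density $f_{(X,Y)}(x,y)=f_X(x)f(y|x)$. We observe
\[
O_i=(X_i,T_i,\delta_i),\qquad T_i=\min\{Y_i,C_i\},\qquad \delta_i=\I_{\{Y_i\le C_i\}},\qquad 1\le i\le n.
\]
Put $H=1-G$, $Q=1-(1-F)H$ and $\tau_Q=\sup\{t:Q(t)<1\}$. The coefficient $\alpha(k)$ is the supremum of $|P(AB)-P(A)P(B)|$ over all $j$, all $A\in\sigma(O_i,i\le j)$ and all $B\in\sigma(O_i,i\ge j+k)$.

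\subsection{Estimators}
Let $K,\Lambda$ be kernels and $h_n,b_n$ bandwidths. The Kaplan--Meier estimator of $H$ is
\[
\hat H(t)=\prod_{i:T_{(i)}\le t}\Big(\frac{n-i}{n-i+1}\Big)^{1-\delta_{(i)}},\qquad t<T_{(n)},
\]
and $\hat H(t)=0$ otherwise. With $u_i=(X_i-x)/h_n$, write
\[
s_j=\frac1{nh_n}\sum_{i=1}^nu_i^jK(u_i),\qquad
t_j=\frac1{nh_nb_n}\sum_{i=1}^nu_i^jK(u_i)\frac{\delta_i}{\hat H(T_i)}\Lambda\Big(\frac{T_i-y}{b_n}\Big).
\]
The local constant and local linear estimators are
\[
\hat f_{NW}(y|x)=\frac{t_0}{s_0},\qquad \hat f_{LL}(y|x)=\frac{s_2t_0-s_1t_1}{s_0s_2-s_1^2}.
\]
A fraction with a zero denominator is read as zero.

\section{Assumptions and the main results}
Throughout, $\Const$ and $c$ are positive constants that may differ between occurrences, and $\dim$ is Hausdorff dimension. Fix a nondegenerate compact rectangle $\cR=I\times J$ in the interior of a compact rectangle $\cR'=I'\times J'$, with $\gamma:=\max J'<\tau_Q$.

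\smallskip\noindent
(A1) $K$ and $\Lambda$ are bounded symmetric probability densities that vanish outside $[-1,1]$.\\
(A2) $f(\cdot|\cdot)$ and $f_X$ are positive and twice continuously differentiable on $\cR'$ and $I'$.\\
(A3) The vectors $(X_1,X_{1+k})$, $(X_1,X_{1+k},Y_1)$, $(X_1,X_{1+k},Y_{1+k})$ and $(X_1,X_{1+k},Y_1,Y_{1+k})$ have densities that are bounded, uniformly in $k\ge1$, when the covariates lie in $I'$ and the survival times lie in $J'$.\\
(A4) $h_n\asymp n^{-\eta_1}$ and $b_n\asymp n^{-\eta_2}$, with $nh_nb_n\to\infty$, $nh_n^5b_n=O(1)$ and $nh_nb_n^5=O(1)$.\\
(A5) $\alpha(n)=O(n^{-\lambda})$ for some $\lambda>0$.

\begin{remark}
Assumptions (A1)--(A3) are essentially the local assumptions of Xiong and Ou (2019), imposed on a rectangle. Assumption (A4) says that the bias is at most of the order of the standard error. It covers the polynomial bandwidths in their Remarks 3.3 and 3.4.
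\end{remark}

Put $\theta=\eta_1+\eta_2$, $\eta_-=\min\{\eta_1,\eta_2\}$, $\eta_+=\max\{\eta_1,\eta_2\}$ and
\[
r_0=\frac{1-\theta}2,\qquad r_1=\frac{\lambda}{2+2\lambda},\qquad r_2=\frac\lambda{1+2\lambda}.
\]
By (A4),
\begin{equation}\label{band}
0<r_0\le\tfrac13\le\theta,\qquad \sqrt{nh_nb_n}\asymp n^{r_0},\qquad h_n^2+b_n^2=O(n^{-r_0}).
\end{equation}
Let $\triangle_{ij}=\int u^iK^j(u)du$ and $\nabla_{ij}=\int u^i\Lambda^j(u)du$, and let $f^{(i,j)}=\partial_x^i\partial_y^jf(y|x)$. The asymptotic biases and variance are
\[
\beta_{LL}=\frac{h_n^2}2\triangle_{21}f^{(2,0)}+\frac{b_n^2}2\nabla_{21}f^{(0,2)},\qquad
\beta_{NW}=\beta_{LL}+h_n^2\triangle_{21}\frac{f_X'(x)}{f_X(x)}f^{(1,0)},
\]
and $\sigma^2=\triangle_{02}\nabla_{02}f(y|x)/\{H(y)f_X(x)\}$.

The \emph{exceptional set} $\cE_{r_0}$ consists of the points $(x,y)\in\cR$ at which
\[
\sqrt{nh_nb_n}\,\{\hat f(y|x)-f(y|x)-\beta\}\stackrel{D}{\longrightarrow}N(0,\sigma^2)
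\]
fails for at least one of the two estimators $\hat f$, where $\beta$ is its bias. For $0<r<r_0$, let $\cE_r$ be the set of points of $\cR$ at which $\hat f(y|x)-f(y|x)=o_p(n^{-r})$ fails for at least one of them. For $0<r\le r_0$, let
\[
\cD_r=\big\{(x,y)\in\cR:\ n^r|\hat f(y|x)-f(y|x)|\stackrel{P}{\longrightarrow}\infty\text{ for both estimators}\big\}.
\]
These sets increase with $r$, and $\cD_r\subset\cE_r$. Write $\pr$ for the projection on the covariate axis. Finally, put $\omega(r)=\max\{0,\lambda-(1+2\lambda)r\}$ and
\[
D(r)=\min\Big\{2-\frac{\omega(r)}{\eta_+},\ \frac{\theta-\omega(r)}{\eta_-}\Big\},\qquad
D_X(r)=\min\Big\{1,\ \frac{\theta-\omega(r)}{\eta_1}\Big\}.
\]

\begin{theorem}
Suppose that (A1)--(A5) hold and $0<r\le r_0$.\\
(i) If $r<r_1$, then $\cE_r$ is empty.\\
(ii) If $r\ge r_1$, then $\dim\cE_r\le D(r)$ and $\dim\pr\cE_r\le D_X(r)$.
\end{theorem}

\begin{theorem}
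Fix $\lambda>0$, and fix kernels, a law of $(X,Y,C)$ and bandwidths satisfying (A1), (A2) and (A4). There is a stationary sequence with this marginal law, satisfying (A3) and (A5), such that for all $r\in(r_1,r_0]$,
\[
\dim\cD_r=\dim\cE_r=D(r),\qquad \dim\pr\cD_r=\dim\pr\cE_r=D_X(r),
\]
and $\cD_r=\cR$ for all $r\in(r_2,r_0]$. Its censoring times are i.i.d.\ and independent of $\{(X_i,Y_i)\}$.
\end{theorem}

\begin{theorem}
In the setting of Theorem 3.2, let $\eta_1=\eta_2$ and $r\in(r_1,r_0]$. For every $A\subset\cR$ with $\dim A<D(r)$, there is a stationary sequence with the given marginal law, satisfying (A3) and (A5), for which $A\subset\cE_r$.
\end{theorem}

\begin{remark}
Take $r=r_0$ and put $\lambda_0=(1-\theta)/\theta\le2$. When $\eta_1=\eta_2$, the largest possible dimension of the exceptional set is
\[
2+\lambda_0-2\lambda,\qquad \lambda_0/2\le\lambda<\lambda_0.
\]
The set is empty for $\lambda>\lambda_0$, and it can be all of $\cR$ for $\lambda<\lambda_0/2$. When $\theta>1/3$, the dimension does not decrease to zero: the set disappears while the dimension is still $2-\lambda_0$. In that case the exceptional set has zero area for some non-summable mixing rates.
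\end{remark}

\begin{remark}
The confidence intervals of Xiong and Ou (2019) insert $\hat f_{NW}$, $\hat H$ and $s_0$ into $\sigma^2$. By Section 5, these estimators are consistent at every point for every $\lambda>0$. If $nh_nb_n(h_n^4+b_n^4)\to0$, the coverage therefore tends to the nominal level outside $\cE_{r_0}$. It tends to zero on $\cD_{r_0}$.
\end{remark}

\begin{remark}
At $r=r_1$ we prove only the upper bound. At $r=r_2$ we obtain dimension $2$, but do not decide whether the area can be positive. The theorems concern these two estimators and are not minimax statements.
\end{remark}

\section{An Example}
Consider the marginal law used in the simulations of Xiong and Ou (2019): $X\sim N(1,0.5^2)$, $\log Y=X+\epsilon$ with an independent standard normal $\epsilon$, and lognormal censoring. Assumption (A2) holds on every compact rectangle in $\mathbb R\times(0,\infty)$. Take $h_n=b_n=n^{-\eta}$, and allow any dependence that satisfies (A3) and (A5). Table 1 follows from Remark 3.2. Its second column is the condition $\lambda>\max\{3,(1+2\eta)/(1-2\eta)\}$ given by their theorems and their Remark 3.1.

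\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\caption{The exceptional set for $h_n=b_n=n^{-\eta}$}
\medskip
\begin{tabular}{ccccc}
\hline
$\eta$ & Xiong and Ou & Empty & Can be all of $\cR$ & Largest dimension in between\\
\hline
$1/6$ & $\lambda>3$ & $\lambda>2$ & $\lambda<1$ & $4-2\lambda$\\
$1/5$ & $\lambda>3$ & $\lambda>3/2$ & $\lambda<3/4$ & $7/2-2\lambda$\\
$1/4$ & $\lambda>3$ & $\lambda>1$ & $\lambda<1/2$ & $3-2\lambda$\\
$1/3$ & $\lambda>5$ & $\lambda>1/2$ & $\lambda<1/4$ & $5/2-2\lambda$\\
\hline
\end{tabular}
\end{table}

Three further consequences may be noted. (i) If $\eta=1/6$ and $\lambda>3/2$, then for almost every $x$ the estimators are asymptotically normal at \emph{every} $y\in J$. (ii) If $\eta=1/6$ and $\lambda=3/2$, normality can fail on a set of dimension $1$. For $3/10<r<1/3$, the error can exceed $n^{-r}$ on a set of dimension $24r-7$, and it is $o_p(n^{-r})$ everywhere for $r<3/10$. (iii) For a given $\theta$, the dimension $D(r)$ is smallest when $\eta_1=\eta_2$, whereas $D_X(r)$ is nonincreasing in $\eta_1$.

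\section{Proofs of the main results}
Write $v_n=h_nb_n$. For $z=(x,y)\in\cR$, $O=(X,T,\delta)$ and large $n$, define
\begin{align*}
\xi_{n,z}(O)&=K\Big(\frac{X-x}{h_n}\Big)\Big\{\frac{\delta}{H(T)}\Lambda\Big(\frac{T-y}{b_n}\Big)-b_nf(y|x)\Big\},\\
e_{n,z}(O)&=\I_{\{|X-x|\le h_n\}}\big(\delta\I_{\{|T-y|\le b_n\}}+b_n\big),\\
U_n(z)&=\frac1{nv_n}\sum_{i=1}^n\{\xi_{n,z}(O_i)-E\xi_{n,z}(O_i)\}.
\end{align*}
By (A1)--(A3), uniformly in $z\in\cR$ and $i\ne j$,
\begin{equation}\label{env}
|\xi_{n,z}|\le\Const e_{n,z},\qquad Ee_{n,z}(O_i)=O(v_n),\qquad E[e_{n,z}(O_i)e_{n,z}(O_j)]=O(v_n^2).
\end{equation}
Since $E[\delta|X,Y]=H(Y)$, a change of variables gives
\begin{equation}\label{var}
v_n^{-1}E\xi_{n,z}^2(O_1)\to f_X^2(x)\sigma^2.
\end{equation}

For each $n$, let $k=k(n)$ and $N=2^k$ be determined by $N/2<n\le N$. A \emph{cell of order $k$} is a rectangle of the grid with mesh $N^{-\eta_1}\times N^{-\eta_2}$ that meets $\cR$.

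Given $r\in(0,r_0]$ and $\varepsilon\in(0,1/6)$, put
\[
p=\lceil N^{1-2r-\varepsilon}\rceil,\qquad q=\lceil N^{1-2r-2\varepsilon}\rceil.
\]
Cut the positive integers into consecutive blocks of lengths $p,q,p,q,\dots$, and intersect them with $\{1,\dots,n\}$. Let $\mathcal B_1$ be the family of big blocks and $\mathcal B_2$ the family of small blocks. Two blocks of the same family are at distance at least $q$. Let $a_n=n^{1-r}v_n$ if $r<r_0$, and $a_n=\sqrt{nv_n}$ if $r=r_0$. In both cases $a_n\asymp N^{1-\theta-r}\to\infty$. For a real function $g$, put $W_B=a_n^{-1}\sum_{i\in B}g(O_i)$ and
\[
d_n(g)=\sum_{j=1}^2\int_{\mathbb R}\Big|E\prod_{B\in\mathcal B_j}e^{\ii tW_B}-\prod_{B\in\mathcal B_j}Ee^{\ii tW_B}\Big|\,e^{-|t|}dt.
\]

\begin{lemma}
Let $B_1<\dots<B_m$ be intervals in $\{1,\dots,N\}$ at mutual distance at least $q$. Let $g_{li}$, $1\le l\le M$, $1\le i\le N$, be measurable real functions with $\sum_l|g_{li}|\le L$ everywhere, for each $i$. Put $W_{lj}=\sum_{i\in B_j}g_{li}(O_i)$. Then, with an absolute constant,
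\[
\sum_{l=1}^M\Big|E\prod_{j=1}^me^{\ii W_{lj}}-\prod_{j=1}^mEe^{\ii W_{lj}}\Big|\le\Const LN\alpha(q)\lceil\log_2m\rceil.
\]
\end{lemma}

\begin{remark}
The inequality of Volkonskii and Rozanov (1959) bounds each of the $M$ terms by $16(m-1)\alpha(q)$, with no condition on the $g_{li}$. The bound in Lemma 5.1 does not depend on $M$.
\end{remark}

\begin{lemma}
Suppose that (A1)--(A5) hold, $z\in\cR$ and $|g_n|\le\Const e_{n,z}$. Put $S_n=a_n^{-1}\sum_{i=1}^n\{g_n(O_i)-Eg_n(O_i)\}$.\\
(i) If $r<r_0$ and $d_n(g_n)\to0$, then $S_n\stackrel{P}{\to}0$.\\
(ii) If $r=r_0$, $d_n(g_n)\to0$ and $v_n^{-1}Eg_n^2(O_1)\to s^2>0$, then $S_n\stackrel{D}{\to}N(0,s^2)$.\\
(iii) If $r<r_1$ and $\varepsilon$ is small enough, then $d_n(g_n)\to0$.
\end{lemma}

\begin{lemma}
Under (A5), $\sup_{t\le\gamma}|\hat H(t)-H(t)|=o_p(n^{-r})$ for every $r<\min\{1/2,2r_1\}$.
\end{lemma}

\begin{remark}
The exponent $2r_1=\lambda/(1+\lambda)$ is that of the Marcinkiewicz--Zygmund laws for bounded mixing sequences; see Rio (1995), and Dedecker and Merlev\`ede (2008) for vectors. We give a direct proof of the form needed here.
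\end{remark}

\begin{lemma}
Suppose that (A1)--(A5) hold, $0<r\le r_0$ and $r<2r_1$. Then, for both estimators and every $z=(x,y)\in\cR$,
\[
\hat f(y|x)-f(y|x)-\beta=U_n(z)/f_X(x)+o_p(n^{-r}).
\]
\end{lemma}

\begin{lemma}
In the setting of Theorem 3.2, consider countably many pairs $(r,\{\cC_k\}_{k\ge1})$. Suppose that in each pair $r\in(r_1,r_0]$, and $\cC_k$ is a collection of $O(2^{k\kappa})$ cells of order $k$, for some
\begin{equation}\label{kappa}
\kappa<\theta-\lambda+(1+2\lambda)r.
\end{equation}
There is a stationary sequence with the given marginal law, satisfying (A3) and (A5), whose censoring times are i.i.d.\ and independent of $\{(X_i,Y_i)\}$, with the following property. For each pair, each $z=(x,y)\in\cR$ and both estimators, $n^r|\hat f(y|x)-f(y|x)|\stackrel{P}{\to}\infty$ along those $n$ for which $z$ lies in a cell of $\cC_{k(n)}$.
\end{lemma}

\begin{proof}[Proof of Theorem 3.1]
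Part (ii) is trivial when $\omega(r)=0$. So in both parts we may assume $r<r_2$, and then $r<2r_1$. By Lemmas 5.2 and 5.4 and \eqref{var}, for any $\varepsilon\in(0,1/6)$,
\begin{equation}\label{crit}
d_n(\xi_{n,z})\to0\quad\Longrightarrow\quad z\notin\cE_r.
\end{equation}
Part (i) now follows from Lemma 5.2(iii).

For part (ii), call a cell of order $k$ \emph{bad} if it contains a point $z\in\cR$ with $d_n(\xi_{n,z})>1/k$ for some $n\in(N/2,N]$. By \eqref{crit}, every point of $\cE_r$ lies in bad cells of infinitely many orders. Let $M_k$ be the number of bad cells of order $k$. In the $l$th of them choose such a pair $(z_l,n_l)$, with $z_l=(x_l,y_l)$, and set
\[
g_{li}=t\,a_{n_l}^{-1}\,\xi_{n_l,z_l}\,\I_{\{i\le n_l\}},\qquad 1\le i\le N.
\]
For a given $(X,T,\delta)$, the inequality $|X-x_l|\le h_{n_l}$ holds for $O(N^{\eta_2})$ values of $l$. Only $O(1)$ of them also satisfy $|T-y_l|\le b_{n_l}$. Hence $\sum_le_{n_l,z_l}\le\Const$, and
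\[
\sum_l|g_{li}|\le\Const|t|N^{\theta+r-1}.
\]
The blocks for $n_l$ are those for $N$, intersected with $\{1,\dots,n_l\}$. Apply Lemma 5.1 to the big blocks and to the small blocks for $N$, and integrate against $e^{-|t|}$. This gives
\[
\frac{M_k}k\le\sum_ld_{n_l}(\xi_{n_l,z_l})\le\Const kN^{\theta+r}\alpha(q).
\]
With $\omega=\omega(r)=\lambda(1-2r)-r$, we obtain
\begin{equation}\label{count}
M_k\le\Const k^2\,2^{k(\theta-\omega+2\lambda\varepsilon)}.
\end{equation}

For every $k_0$, the bad cells of orders $k\ge k_0$ cover $\cE_r$. A cell of order $k$ has diameter $O(2^{-k\eta_-})$, and it can also be covered by $O(2^{k(\eta_+-\eta_-)})$ squares of side $2^{-k\eta_+}$. Thus $\cE_r$ has zero $d$-dimensional Hausdorff measure whenever one of the series
\[
\sum_kM_k2^{-k\eta_-d},\qquad \sum_kM_k2^{k(\eta_+-\eta_-)}2^{-k\eta_+d}
\]
converges. By \eqref{count}, this happens if $d>D(r)$ and $\varepsilon$ is small. Similarly, $\pr\cE_r$ is covered by the projections of the bad cells, and $\sum_kM_k2^{-k\eta_1d}$ converges if $d>(\theta-\omega)/\eta_1$ and $\varepsilon$ is small.
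\end{proof}

\begin{proof}[Proof of Theorem 3.2]
For $0<d\le1$, let $\Gamma_d$ be a self-similar set of dimension $d$ that can be covered by $O(\rho^{-d})$ intervals of length $\rho$, placed in $I$ or $J$ as required. Fix $y_0\in J$. For $0<\kappa<\theta$, define
\[
A_\kappa=\begin{cases}\Gamma_{\kappa/\eta_1}\times\{y_0\},&\kappa\le\eta_1,\\ I\times\Gamma_{(\kappa-\eta_1)/\eta_2},&\kappa>\eta_1,\end{cases}
\]
and define $A_\kappa'$ in the same way with the two coordinates interchanged. Both sets meet $O(2^{k\kappa})$ cells of order $k$. The dimension of $A_\kappa$ is $\kappa/\eta_1$ in the first case and $2-(\theta-\kappa)/\eta_2$ in the second. Using $A_\kappa$ if $\eta_1\le\eta_2$ and $A'_\kappa$ otherwise, we see that
\begin{equation}\label{dims}
\dim(A_\kappa\cup A'_\kappa)\ge\min\Big\{2-\frac{\theta-\kappa}{\eta_+},\frac\kappa{\eta_-}\Big\}.
\end{equation}
In either case, $\dim\pr A_\kappa=\min\{1,\kappa/\eta_1\}$.

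If $r'\in(r_1,r_0)$, then $\omega(r')<r'<\theta$. For each rational $r'$ in this interval and each rational $\kappa\in(0,\theta-\omega(r'))$, pair $r'$ with the cells that meet $A_\kappa\cup A_\kappa'$. If $r'>r_2$, pair it also with the collection of all cells, for which $\kappa=\theta$. All these pairs satisfy \eqref{kappa}. Take the sequence given by Lemma 5.5.

Let $r\in(r_1,r_0]$. Then $\cD_r\supset\cD_{r'}\supset A_\kappa\cup A'_\kappa$ for all the above pairs with $r'<r$. Let $\kappa\uparrow\theta-\omega(r')$ and then $r'\uparrow r$. Since $\omega$ is continuous, \eqref{dims} gives $\dim\cD_r\ge D(r)$, and likewise $\dim\pr\cD_r\ge D_X(r)$. The reverse inequalities follow from $\cD_r\subset\cE_r$ and Theorem 3.1. If $r>r_2$, a rational $r'\in(r_2,r)$ gives $\cD_r=\cR$.
\end{proof}

\begin{proof}[Proof of Theorem 3.3]
Cells of order $k$ are now squares of side $2^{-k\eta_1}$. Choose $d$ with $\dim A<d<D(r)$. Since $A$ has zero $d$-dimensional Hausdorff measure, for each $j\ge1$ it can be covered by cells of orders at least $j$ such that the $d$th powers of their sides sum to at most $2^{-j}$. Let $\cC_k$ consist of the cells of order $k$ used in any of these covers. It has at most $2^{k\kappa}$ members, where $\kappa=\eta_1d<\theta-\omega(r)$, so \eqref{kappa} holds. Every point of $A$ lies in a cell of $\cC_k$ for infinitely many $k$. By Lemma 5.5 and \eqref{band}, it belongs to $\cE_r$.
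\end{proof}

\section{Proofs of the lemmas}
We use two known inequalities.

\begin{lemma}[Dehling and Philipp 1982]
Let $U,V$ take values in a separable real Hilbert space, with $\|U\|\le a$ and $\|V\|\le b$. Let $\alpha$ be the strong mixing coefficient between $\sigma(U)$ and $\sigma(V)$. Then, with an absolute constant,
\[
|E\langle U,V\rangle-\langle EU,EV\rangle|\le\Const ab\,\alpha.
\]
\end{lemma}

\begin{lemma}[Kolmogorov--Rogozin inequality; Rogozin 1961]
For $\ell>0$, put $\mathcal Q(W,\ell)=\sup_uP(u\le W\le u+\ell)$. If $W_1,\dots,W_m$ are independent, then, with an absolute constant,
\[
\mathcal Q\Big(\sum_jW_j,\ell\Big)\le\Const\Big(\sum_j\{1-\mathcal Q(W_j,\ell)\}\Big)^{-1/2}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma 5.1]
If $U,V$ take values in $\mathbb C^M$ and have Euclidean norms at most $a,b$, then
\begin{equation}\label{cx}
\sum_l|E[U_lV_l]-EU_l\,EV_l|\le\Const ab\,\alpha.
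\end{equation}
Indeed, multiply each $U_l$ by a constant of modulus one that makes the $l$th difference nonnegative, and apply Lemma 6.1 to $U$ and $\bar V$ in $\mathbb R^{2M}$.

For a set $S$ of consecutive block indices, put
\[
Z_{lS}=\prod_{j\in S}e^{\ii W_{lj}},\qquad N_S=\sum_{j\in S}|B_j|,\qquad
\Phi(S)=\sum_l\Big|EZ_{lS}-\prod_{j\in S}Ee^{\ii W_{lj}}\Big|.
\]
Since $|e^{\ii u}-1|^2\le2|u|$, we have $\sum_l|Z_{lS}-1|^2\le2LN_S$. Split $S$ into a left part $S'$ and a right part $S''$. Subtracting constants does not change covariances, so \eqref{cx}, applied to $(Z_{lS'}-1)_l$ and $(Z_{lS''}-1)_l$, gives
\[
\sum_l|EZ_{lS}-EZ_{lS'}\,EZ_{lS''}|\le\Const L\sqrt{N_{S'}N_{S''}}\,\alpha(q)\le\Const LN_S\,\alpha(q).
\]
All the expectations have modulus at most one, and hence
\[
\Phi(S)\le\Phi(S')+\Phi(S'')+\Const LN_S\,\alpha(q).
\]
Start from $S=\{1,\dots,m\}$ and bisect repeatedly. At each level the numbers $N_S$ sum to at most $N$. After $\lceil\log_2m\rceil$ levels only singletons remain, and $\Phi$ vanishes on them.
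\end{proof}

\begin{proof}[Proof of Lemma 5.2]
Let $W_B^*$ be independent variables with the laws of $W_B-EW_B$, and let $n_j$ be the number of indices in the blocks of $\mathcal B_j$. Note that $n_2\le nq/p=o(n)$ and $npv_n^2/a_n^2=O(N^{-\varepsilon})$. By \eqref{env}, for $j=1,2$,
\[
\sum_{B\in\mathcal B_j}\mathrm{Var}\,W_B^*=\frac{n_j}{a_n^2}\{Eg_n^2(O_1)+O(pv_n^2)\}=\frac{n_j}{a_n^2}Eg_n^2(O_1)+o(1).
\]
In case (i), both sums tend to zero, because $Eg_n^2(O_1)=O(v_n)$ and $nv_n/a_n^2\asymp n^{2r-2r_0}$. In case (ii), they tend to $s^2$ and $0$.

We check the Lindeberg condition in case (ii). Let $|g_n|\le L$ and $V_B=\sum_{i\in B}|g_n(O_i)|$. On $\{V_B\ge2L\}$ we have $\sum_{i\in B}g_n^2(O_i)\le LV_B\le V_B^2/2$, so that
\[
V_B^2\,\I_{\{V_B\ge2L\}}\le2\sum_{i,j\in B,\ i\ne j}|g_n(O_i)g_n(O_j)|.
\]
Since $a_n\to\infty$, it follows that for every $\rho>0$ and large $n$,
\[
\sum_{B\in\mathcal B_1}E[W_B^2\I_{\{|W_B|>\rho\}}]\le\Const npv_n^2/a_n^2\to0.
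\]
Also $\max_B|EW_B|=O(pv_n/a_n)\to0$, so the same holds for $W_B^*$.

Thus $\sum_{B\in\mathcal B_2}W_B^*\to0$ in probability, and $\sum_{B\in\mathcal B_1}W_B^*$ has the limit asserted for $S_n$. Centering the $W_B$ does not change $d_n(g_n)$. If $d_n(g_n)\to0$, the characteristic function of $\sum_{B\in\mathcal B_j}(W_B-EW_B)$ therefore converges in $L^1(e^{-|t|}dt)$ to that of the corresponding limit law. By Parseval's formula, this implies weak convergence. Slutsky's theorem gives (i) and (ii).

For (iii), the inequality quoted in Remark 5.1 gives
\[
d_n(g_n)\le\Const\frac Np\,\alpha(q)=O\big(N^{(2+2\lambda)r-\lambda+(1+2\lambda)\varepsilon}\big),
\]
which tends to zero when $r<r_1$ and $\varepsilon$ is small.
\end{proof}

\begin{proof}[Proof of Lemma 5.3]
By decreasing $\lambda$, we may assume $\lambda<1$ and $r<\lambda/(1+\lambda)$. Let $\zeta_i=\zeta(O_i)$ be centered Euclidean vectors with $\|\zeta_i\|\le2$. Put $\Sigma_i=\zeta_1+\dots+\zeta_i$, with $\Sigma_i=0$ for $i\le0$. For an integer $m\ge1$, the gradient of $\psi(u)=(m^2+\|u\|^2)^{1/2}$ is bounded by $1$ and is Lipschitz with constant $1/m$. Hence
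\[
E\psi(\Sigma_i)-E\psi(\Sigma_{i-1})\le E\langle\psi'(\Sigma_{i-1}),\zeta_i\rangle+2/m.
\]
Write
\[
\psi'(\Sigma_{i-1})=\psi'(\Sigma_{i-m})+\sum_{j=1}^{m-1}\{\psi'(\Sigma_{i-j})-\psi'(\Sigma_{i-j-1})\}.
\]
By Lemma 6.1, the above increment is at most
\[
\Const\Big\{\alpha(m)+\frac1m\sum_{j=1}^{m-1}\alpha(j)+\frac1m\Big\}=O(m^{-\lambda}).
\]
Taking $m=\lceil n^{1/(1+\lambda)}\rceil$, we get, uniformly in $\zeta$ and in the dimension,
\begin{equation}\label{mz}
E\|\Sigma_n\|\le m+\Const nm^{-\lambda}=O(n^{1/(1+\lambda)}).
\end{equation}

For $d=0,1$, let $Q_d(t)=P(T\le t,\delta=d)$, and let $\hat Q_d$ be its empirical version. For $0\le l\le\lceil\log_2n\rceil$, cut the line at quantiles of $Q$ into $2^l$ intervals of equal probability. Apply \eqref{mz} to the centered vector of indicators of the events that $T$ lies in a given interval and $\delta=d$. A half-line ending at a quantile of the finest level is a disjoint union of at most one interval from each level. By monotonicity between these quantiles,
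\[
\rho_n:=\frac1n+\sum_{d=0}^1\sup_t|\hat Q_d(t)-Q_d(t)|=O_p(n^{-\lambda/(1+\lambda)}\log n)=o_p(n^{-r}).
\]
Since $Q$ is continuous, $|(n-i+1)/n-\{1-Q(T_{(i)})\}|\le\rho_n$, even if there are ties. On the event $\rho_n<\{1-Q(\gamma)\}/4$, we therefore have $T_{(n)}>\gamma$ and, uniformly in $t\le\gamma$,
\[
-\log\hat H(t)=\int_0^t\frac{d\hat Q_0}{1-Q}+O(\rho_n)=\int_0^t\frac{dQ_0}{1-Q}+O(\rho_n)=-\log H(t)+O(\rho_n).
\]
The second equality follows by integration by parts, and the third from $dQ_0=(1-F)dG$.
\end{proof}

\begin{proof}[Proof of Lemma 5.4]
Let $\tilde t_j$ be $t_j$ with $H$ in place of $\hat H$. Since $E\tilde t_0=O(1)$, Lemma 5.3 gives
\[
|t_j-\tilde t_j|\le\tilde t_0\sup_{t\le\gamma}|H(t)/\hat H(t)-1|=o_p(n^{-r}),\qquad j=0,1.
\]
Put $t_j^*=\tilde t_j-f(y|x)s_j-h_nf^{(1,0)}s_{j+1}$. Each of $s_0,s_1,s_2,t_0^*,t_1^*$ has the form $(nv_n)^{-1}\sum_ig_n(O_i)$ with $|g_n|\le\Const e_{n,z}$. Because $r/2<\min\{r_0,r_1\}$, parts (i) and (iii) of Lemma 5.2 show that each differs from its mean by $o_p(n^{-r/2})$, and that $U_n(z)=o_p(n^{-r/2})$.

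By Taylor's formula and the symmetry of the kernels,
\begin{gather*}
Es_0=f_X(x)+O(h_n^2),\qquad Es_1=h_n\triangle_{21}f_X'(x)+o(h_n),\qquad Es_2\to\triangle_{21}f_X(x),\\
Et_0^*=f_X(x)\beta_{LL}+o(h_n^2+b_n^2),\qquad Et_1^*=O(h_n^2+b_n^2).
\end{gather*}
By \eqref{band}, $h_n+b_n=O(n^{-r/2})$. Also $t_0^*-Et_0^*=U_n(z)-h_nf^{(1,0)}(s_1-Es_1)$. Consequently,
\begin{gather*}
s_0=f_X(x)+o_p(n^{-r/2}),\qquad s_1=O_p(n^{-r/2}),\qquad t_1^*=o_p(n^{-r/2}),\\
t_0^*=U_n(z)+f_X(x)\beta_{LL}+o_p(n^{-r}),\qquad h_ns_1=h_n^2\triangle_{21}f_X'(x)+o_p(n^{-r}).
\end{gather*}
The lemma follows on inserting these estimates into
\begin{align*}
\hat f_{NW}(y|x)-f(y|x)&=\frac{t_0^*+h_nf^{(1,0)}s_1}{s_0}+o_p(n^{-r}),\\
\hat f_{LL}(y|x)-f(y|x)&=\frac{t_0^*-s_1t_1^*/s_2}{s_0-s_1^2/s_2}+o_p(n^{-r}).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma 5.5]
We begin with two reductions. If a pair has $r\ge2r_1$, replace $r$ by a number in $(r_2,2r_1)$ and $\kappa$ by $\theta$. This preserves \eqref{kappa} and strengthens the conclusion, so we may assume $r<2r_1$. Next, cut $\cR$ into finitely many horizontal bands of height at most $1/(4\bar f)$, where $\bar f=\max_{\cR}f(y|x)$. By splitting each pair into finitely many, we may assume that all cells of a pair meet one band.

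\smallskip
\emph{Step 1. Parameters.} For each pair, choose $\varepsilon\in(0,r/3)$ such that
\begin{equation}\label{eps}
\lambda-(2+2\lambda)r+\max\{0,\kappa-\theta+r\}+(6+4\lambda)\varepsilon<0.
\end{equation}
This is possible by $r>r_1$ and \eqref{kappa}. For large $k$ and $N=2^k$, put
\[
w=N^{-3\varepsilon},\qquad m=\lceil N^{1-2r+4\varepsilon}\rceil,\qquad \pi=N^{-2r+5\varepsilon}.
\]
If necessary, add cells that meet the same band to $\cC_k$ until it has $\lceil N^{\theta-r}\rceil$ members. Divide it into groups, each containing between $\lceil N^{\theta-r}\rceil$ and $2\lceil N^{\theta-r}\rceil$ cells. Dilate every cell about its center by a fixed factor, so that it contains $[x-h_n,x+h_n]\times[y-b_n,y+b_n]$ for all $(x,y)$ in the original cell and all $n\in(N/2,N]$. Let $V_a$ be the union of the dilated cells of group $a$, and let $\varphi_a$ be the uniform density on $V_a$.

For large $k$, the set $V_a$ lies in $\cR'$, within a horizontal band of height $1/(2\bar f)$. Its area satisfies $|V_a|\asymp N^{-r}$, because $r\le\theta$. Each point belongs to a bounded number of the sets $V_a$. Let $\Pi$ be $\pi$ times the number of groups, so that $\Pi=O(\pi\max\{1,N^{\kappa-\theta+r}\})$. Then each of
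\begin{equation}\label{small}
w,\qquad \Pi m^\lambda,\qquad \sup_z\,w\pi\sum_a\varphi_a(z),\qquad \sup_{z,z'}\,w^2\pi\sum_a\varphi_a(z)\varphi_a(z')
\end{equation}
is $O(N^{-\varepsilon})$. For the second this follows from \eqref{eps}. The third is $O(N^{-r+2\varepsilon})$, and the fourth is $O(w^2\pi N^{2r})$.

A \emph{layer} $\nu$ consists of a pair and an order $k$. For each pair, retain only the orders beyond a large threshold. Choose the thresholds so that each quantity in \eqref{small}, summed over all retained layers, is at most $\frac12\min\{1,\min_{\cR'}f_{(X,Y)}\}$.

\smallskip
\emph{Step 2. The sequence.} For each layer, take an independent stationary chain $\{Z^\nu_i\}_{i\in\mathbb Z}$. At each time it is refreshed with probability $1/m$, and otherwise it keeps its state. A refreshed state is drawn independently: it equals each group $a$ of the layer with probability $\pi$, and equals $0$ with probability $1-\Pi\ge1/2$. A stretch of time between two refreshments plays the role of a hospital.

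Independently, give the indices $i$ i.i.d.\ labels. A label equals $\nu$ with probability $w_\nu$ and is void with the remaining probability. The \emph{type} of $i$ is $Z_i^\nu$ if its label is $\nu$, and is $0$ if its label is void. Groups of different layers count as different types. Put
\[
\varphi_*=\sum_\nu w_\nu\pi_\nu\sum_{a\text{ in }\nu}\varphi_a\le\tfrac12f_{(X,Y)},\qquad
\varphi_0=\frac{f_{(X,Y)}-\varphi_*}{1-\int\varphi_*}\le2f_{(X,Y)}.
\]
Given the chains and labels, draw the $(X_i,Y_i)$ independently, from $\varphi_a$ if $i$ has type $a$. Draw the $C_i$ from $G$, independently of each other and of everything else. The sequence is stationary. Type $0$ has probability $1-\int\varphi_*\ge1/2$, so $(X_i,Y_i)$ has density $f_{(X,Y)}$.

\smallskip
\emph{Step 3. Assumptions (A3) and (A5).} Let $P_a$ be the probability of type $a$. The probability that two distinct indices have types $a$ and $a'$ is at most $2P_aP_{a'}$ if one of the types is $0$. It is at most $P_aP_{a'}$ if they are distinct and nonzero, and at most $w_\nu^2\pi_\nu$ if $a=a'$ is a group of layer $\nu$. By \eqref{small}, the density of $((X_i,Y_i),(X_j,Y_j))$, $i\ne j$, is at most
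\[
2f_{(X,Y)}(z)f_{(X,Y)}(z')+\I_{\{z,z'\in\cR'\}}.
\]
Integrating out none, one or both of the survival times gives (A3).

Now replace the state of every chain at time $0$ by an independent copy, and keep all the randomness after time $0$. The new observations at positive times have the same law as the original ones, and are independent of the original observations up to time $0$. The two versions of a chain can differ at some time $\ge j$ only if one of the two initial states is nonzero and no refreshment occurs in $\{1,\dots,j\}$. Hence, by \eqref{small},
\[
\alpha(j)\le\Const\sum_\nu\Pi_\nu e^{-j/m_\nu}\le\Const j^{-\lambda}\sum_\nu\Pi_\nu m_\nu^\lambda=O(j^{-\lambda}).
\]

\smallskip
\emph{Step 4. Divergence.} By Step 3, Lemma 5.4 and \eqref{band}, it remains to show that $n^r|U_n(z)|\stackrel{P}{\to}\infty$ along the stated values of $n$. Let $\nu$ be the layer given by the pair and $k(n)$, and let $a$ be the group of a cell containing $z$. Write $E_a$ and $E_0$ for expectations for an observation of type $a$ and of type $0$. The set $V_a$ contains the kernel window at $z$, and its vertical sections have length at most $1/(2\bar f)$. Therefore
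\[
\mu:=E_a\xi_{n,z}\ge\frac{v_n}{|V_a|}-b_nf(y|x)\frac{h_n}{2\bar f|V_a|}\ge\frac{v_n}{2|V_a|}\ge c\,v_nN^r.
\]
In the same way,
\[
E_a\xi_{n,z}^2\le\Const v_n/|V_a|\le\Const\mu,\qquad E_0|\xi_{n,z}|\le\Const v_n=o(\mu).
\]
Put $\ell=wm\mu/16$, so that $\ell\ge cN^{1-\theta-r+\varepsilon}\to\infty$.

Call a stretch of the chain $Z^\nu$ \emph{long} if it lies in $\{1,\dots,n\}$ and contains at least $wm/2$ indices with label $\nu$. Consider $\lfloor n/(3m)\rfloor$ disjoint segments of length $3m$ in $\{1,\dots,n\}$. A segment contains a long stretch if its first and last thirds each contain a refreshment, while its middle third contains none and has at least $wm/2$ labels $\nu$. These events are independent, and their probability is bounded below because $wm\to\infty$. Since $N/m\to\infty$, there are at least $cN/m$ long stretches with probability tending to one.

Condition on the labels, the refreshment times of $Z^\nu$, and all observations whose label is not $\nu$. Then $nv_nU_n(z)$ is a constant plus a sum of independent variables $W$, one for each stretch. Here $W$ is the sum of $\xi_{n,z}(O_i)$ over the indices $i\le n$ of the stretch that have label $\nu$.

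Consider a long stretch with $M\ge wm/2$ such indices, and let $n$ be large. Its state is $a$ with probability $\pi$, and then $W\ge M\mu/2$ with probability at least $1/2$, by Chebyshev's inequality and $M\mu\to\infty$. Its state is $0$ with probability at least $1/2$, and then $W\le M\mu/4$ with probability at least $1/2$, by Markov's inequality. As $M\mu/4>\ell$, an interval of length $\ell$ misses one of these two ranges. Hence $1-\mathcal Q(W,\ell)\ge\pi/2$, and Lemma 6.2 gives
\[
P\big(|nv_nU_n(z)|\le\ell/2\big)\le\Const(\pi N/m)^{-1/2}+o(1)=O(N^{-\varepsilon/2})+o(1).
\]
Finally, $n^r\ell/(nv_n)\ge cN^\varepsilon\to\infty$, which completes the proof.
\end{proof}

\section*{References}
\begingroup\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Bosq, D., F. Merlev\`ede, and M. Peligrad. 1999. Asymptotic normality for density kernel estimators in discrete and continuous time. {\it Journal of Multivariate Analysis} 68: 78--95.

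Davydov, Y.A. 1973. Mixing conditions for Markov chains. {\it Theory of Probability and its Applications} 18(2): 312--328.

Dedecker, J., and F. Merlev\`ede. 2008. Convergence rates in the law of large numbers for Banach-valued dependent variables. {\it Theory of Probability and its Applications} 52(3): 416--438.

Deheuvels, P., and D.M. Mason. 1995. On the fractal nature of empirical increments. {\it The Annals of Probability} 23(1): 355--387.

Dehling, H., and W. Philipp. 1982. Almost sure invariance principles for weakly dependent vector-valued random variables. {\it The Annals of Probability} 10(3): 689--701.

Doukhan, P., P. Massart, and E. Rio. 1994. The functional central limit theorem for strongly mixing processes. {\it Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 30(1): 63--82.

El Machkouri, M. 2011. Asymptotic normality of the Parzen--Rosenblatt density estimator for strongly mixing random fields. {\it Statistical Inference for Stochastic Processes} 14: 73--84.

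Johannes, J., and S. Subba Rao. 2007. Nonparametric estimation for dependent data with an application to panel time series. arXiv:0706.3923.

Kim, C., M. Oh, S.J. Yang, and H. Choi. 2010. A local linear estimation of conditional hazard function in censored data. {\it Journal of the Korean Statistical Society} 39(3): 347--355.

Liang, H.Y., and L. Peng. 2010. Asymptotic normality and Berry--Esseen results for conditional density estimator with censored and dependent data. {\it Journal of Multivariate Analysis} 101(5): 1043--1054.

Rio, E. 1995. A maximal inequality and dependent Marcinkiewicz--Zygmund strong laws. {\it The Annals of Probability} 23(2): 918--937.

Rio, E. 2017. {\it Asymptotic theory of weakly dependent random processes}. Berlin: Springer.

Rogozin, B.A. 1961. An estimate for concentration functions. {\it Theory of Probability and its Applications} 6(1): 94--97.

Spierdijk, L. 2008. Nonparametric conditional hazard rate estimation: A local linear approach. {\it Computational Statistics and Data Analysis} 52: 2419--2434.

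Volkonskii, V.A., and Y.A. Rozanov. 1959. Some limit theorems for random functions I. {\it Theory of Probability and its Applications} 4(2): 178--197.

Xiong, X., and M. Ou. 2019. Nonparametric estimation of the conditional density function with right-censored and dependent data. arXiv:1907.04956.

\endgroup
\end{document}
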